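# The Worst Case of the FILO/LOFI Criss-Cross Algorithm on Nondegenerate Linear Programs of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper we sharpen Zhang's finiteness theorem for the first-in-last-out (FILO/LOFI) criss-cross algorithm. Consider a nondegenerate linear program with $m$ equations and $n$ variables, and let $k=\min\{m,n-m\}\ge2$. We fix the tie between two variables exchanged in the same pivot and leave all other ties arbitrary. The algorithm then makes fewer than $20\frac kn\binom nm$ pivots. For every fixed $k$ this is $O(n^{k-1})$, and we show that this order is attained. In contrast, the smallest subscript rule and the most-often-selected-variable rule can need $\Omega(n^k)$ pivots on nondegenerate problems. Without nondegeneracy the upper bound fails already for $k=2$.

**Key words:** Linear programming, criss-cross method, worst-case analysis.

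## 1 Introduction

In this paper we determine the worst-case order of the FILO/LOFI criss-cross algorithm on nondegenerate problems when $k=\min\{m,n-m\}\ge 2$ is fixed. Under the tie convention of Section 3, it is $\Theta(n^{k-1})$. Such a problem can have $\Theta(n^k)$ bases, so the algorithm saves a full power of $n$.

The smallest subscript criss-cross algorithm is due to Chang [2], Terlaky [8] and Wang [9]. Zhang [10] proved that it stays finite when priority goes to the variable pivoted most recently (FILO/LOFI) or most often. Csizmadia, Illés and Nagy [4] extended finiteness to the class of s-monotone rules; see also [3]. These theorems do not distinguish between the rules in speed. For the smallest subscript rule, Roos [7] gave an exponential example, and Fukuda and Kaluzny [5] showed that $\Omega(n^d)$ pivots can occur with $n$ inequalities in fixed dimension $d$. That rule can therefore visit a constant fraction of all bases. We know of no earlier upper bound of smaller order for any of the three rules.

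Our upper bound comes from the plane. There, after a short initial phase, the FILO/LOFI algorithm imitates a dual simplex method, and its memory limits that method to linearly many steps. A recursion carries the saving to higher dimensions. For the matching lower bound we add one coordinate at a time, in the spirit of the deformed products of Amenta and Ziegler [1] and of [5]. The additional difficulty is that the priorities change during the run and must be restored. We also show that the most-often-selected-variable rule does not share the saving, so Zhang's two variants differ in the worst case.

Section 2 fixes the notation and Section 3 describes the algorithms. The upper bound is proved in Section 4 and the lower bounds in Section 5. Section 6 lists what remains open.

## 2 Notation

We study the problem

$$(P)\qquad \text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

where $A$ is an $m\times n$ matrix of rank $m$. Put $d=n-m$. A basis $B$ with nonbasis $N$ has the dictionary

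$$x_i=x(B)_i-\sum_{j\in N}\bar a_{ij}x_j\quad(i\in B),\qquad z=z(B)+\sum_{j\in N}s(B)_jx_j .$$

We extend $x(B)$ and $s(B)$ by zeros to vectors in $\mathbb R^n$. Then $Ax(B)=b$, and $c-s(B)$ lies in the range of $A^T$.

The *value* of variable $i$ at $B$ is $x(B)_i$ if $i\in B$, and its reduced cost $s(B)_i$ otherwise. A variable with negative value is *infeasible*. The problem is *primal nondegenerate* if no basic variable has value zero at any basis, and *dual nondegenerate* if no nonbasic variable does. It is *nondegenerate* if both conditions hold. A variable *moves* when it enters or leaves the basis.

## 3 The criss-cross method

All three algorithms keep the variables in a priority list. We write $i\succ j$ if $i$ precedes $j$.

**Step 0** Take any basis and any list.

**Step 1** The candidates are the infeasible variables. If there is none, stop. Otherwise the first one, $t$, is the *active* variable. Go to Step 2 if $t\in B$ and to Step 3 if $t\in N$.

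**Step 2** The candidates are the $j\in N$ with $\bar a_{tj}<0$. If there is none, stop. Otherwise exchange $t$ with the first one, the *passive* variable, and return to Step 1.

**Step 3** Proceed as in Step 2, with the $i\in B$ satisfying $\bar a_{it}>0$ as candidates.

The three stops certify optimality, primal infeasibility and dual infeasibility, respectively. As in [10], the variants are named as follows.

**Smallest subscript (A1).** The list never changes.

**FILO/LOFI (A2).** After each pivot, the passive variable is put first in the list and the active variable second.

**Most-often-selected variable (A3).** Variables that have moved more often come first.

Zhang's statement of A2 leaves two kinds of ties open. Ties among variables that have never moved remain arbitrary here. Any way of breaking them is reproduced by ordering the initial list by the time of first selection.

The other tie is between two variables whose last move was their exchange with each other. **We always resolve it in favor of the one that was passive.** This order is also implicit in inequality (4.7) of the finiteness proof in [10]. Throughout, A2 means the algorithm with this convention.

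All three algorithms are symmetric under linear programming duality. The result to be sharpened is the following.

**Theorem 3.1** (Zhang [10]) *Algorithms A2 and A3 are finite.*

## 4 An upper bound for the FILO/LOFI variant

The first lemma isolates the orthogonality argument of [10].

**Lemma 4.1** *If a variable is the only candidate when A2 selects it, then it never moves again after that pivot.*

**Proof.** By duality we may assume that the variable, $t$, is selected at $B$ to enter. Suppose that it is next selected at $B'$. If it is passive there, let $q$ be the active variable and $p$ the corresponding edge direction. Then $Ap=0$, $p_q=1$, and the candidates are exactly the $i$ with $p_i<0$.

*Case 1: $t$ is passive at $B$.* Solving the pivot row for $x_t$ gives

$$x_t=\beta+\sum_{j\in N^+}\alpha_jx_j,\qquad \beta>0,\quad\alpha_j\ge0,$$

where $N^+$ is the new nonbasis. Thus $x(B')_t<0$ forces $x(B')_j<0$ for some $j\in N^+$, and $p_t<0$ forces $p_j<0$ for some $j\in N^+$. This $j$ is a candidate at $B'$. It is basic there, so it has moved later than $t$. Hence $j\succ t$, a contradiction.

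*Case 2: $t$ is active at $B$.* Every other variable whose status differs between $B$ and $B'$ precedes $t$ at $B'$, and so is not a candidate when $t$ is selected. If $t$ is active at $B'$, orthogonality gives

$$0=s(B)^Tx(B')+s(B')^Tx(B)\ge s(B)_t\,x(B')_t>0 .$$

If $t$ is passive at $B'$, then

$$0>s(B')_q=s(B)^Tp\ge s(B)_t\,p_t>0 .$$

Both are impossible. **Q.E.D.**

Let $V(m,d)$ be the supremum of the number of bases, counted with repetition, in a run of A2 on a dual nondegenerate problem. The next lemma is the usual induction for criss-cross methods; compare [6].

**Lemma 4.2** *We have $V(m,0)=V(0,d)=1$ and $V(m,d)\le V(m-1,d)+V(m,d-1)$. In particular, $V(m,d)\le\binom nd$.*

**Proof.** Let $t$ be last in the initial list. When it is first selected it is the only candidate, so it moves at most once. The part of the run with $t$ basic is the beginning of a run on the dictionary without row $t$. The part with $t$ nonbasic is the beginning of a run on the dictionary without column $t$. Both smaller problems are dual nondegenerate. **Q.E.D.**

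For $d=2$ this estimate is quadratic. The key step is to make it linear.

**Lemma 4.3** *For $n=m+2$ we have $V(m,2)\le20(n-1)$.*

**Proof.** The solutions of $Ax=b$ form a plane. Variables that are constant on it never move, and we delete them. Every other variable $a$ vanishes on a line, also called $a$. We call a nonbasis a *vertex*, and we call $a$ *violated* if $x_a<0$ at the current vertex. Statements about future pivots are understood to hold unless the algorithm stops first.

By dual nondegeneracy, $z$ is not constant on any of the lines. Take coordinates $(u,z)$ and regard $z$ as height. After positive scaling,

$$x_a=\varepsilon_au-\varphi_a(z),$$

where $\varepsilon_a=\pm1$ is the *type* of $a$ and $\varphi_a$ is affine with *slope* $\sigma_a$. Call $a$ a *floor* on $h$ if $x_a$ increases with $z$ along $h$, and a *ceiling* on $h$ if it decreases. For equal types, $a$ is a floor on $h$ exactly when $\sigma_a<\sigma_h$. For opposite types the condition is $\sigma_a+\sigma_h<0$.

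Consider a vertex $\{h,g\}$.

- If $g$ is a floor on $h$, its reduced cost is positive. It is a candidate for a violated line $v$ exactly when $v$ is a floor on $h$, and that pivot goes up.
- If $g$ is a ceiling on $h$, it is infeasible. It is a candidate for a violated line $v$ exactly when $v$ is a ceiling on $h$, and that pivot goes down. If $g$ is active, the candidates are the floors on $h$.

Consequently:

(∗) While $h$ stays nonbasic, its partners in the nonbasis are ceilings at decreasing heights, followed by floors at increasing heights.

Call a vertex *regular*, and write it as $(h,g)$, if both lines have moved, $g\succ h$, and $g$ is a floor on $h$. We need two facts.

**(a)** *If the pivot at a regular vertex $(h,g)$ replaces $g$ by $v$, then $(h,v)$ is regular. If moreover $v$ and $h$ have equal types, the next pivot replaces $h$.*

The first claim is clear. With at most one exception, namely the line exchanged with $h$, every line preceding $h$ has been a partner of $h$ since $h$ last moved. By (∗), at most one violated floor on $h$ precedes $h$ at $(h,g)$.

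Suppose that a floor $e\succ h$ were violated at $(h,v)$. It would also be violated at the lower vertex $(h,g)$, and there we would have $v\succ e\succ h$. This gives two such floors, which is impossible. If $v$ and $h$ have equal types, then $h$ is infeasible at $(h,v)$. So the active line is not a floor on $h$, and $v$ stays nonbasic.

**(b)** *Let $(h,g)$ be regular with equal types, and suppose that the next pivot replaces $h$. Within two pivots the algorithm reaches the regular vertex $(g,g')$, where $g'$ is the first floor on $g$ in the list.*

Here $h$ is a ceiling on $g$, so it is infeasible. If $h$ is active, one pivot suffices. Otherwise a violated line $e\succ h$ is active and $h$ is passive. Since $g\succ h$, the line $h$ is the only candidate. Hence $e$ is not a floor on $h$, and $e$ is a ceiling on $g$. After the pivot the list begins with $h,e$, where $x_h>0$ and $e$ is infeasible. Thus $e$ is active and is replaced by $g'$. In this situation we call $e$ a *bystander*.

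*The initial phase.* By (∗), both initially nonbasic lines have moved after at most $n-1$ pivots. Suppose that the line which has just become nonbasic is a ceiling on its partner. Then the last pivot was made in Step 2, and this line is preceded only by the entering variable, which is positive. So it is active next and is replaced by a floor. A regular vertex is therefore reached within $n$ pivots.

Call a regular vertex with opposite types a *valley*, and call its two lines *walls*. Start from a regular vertex $(h,g)$ with equal types. By (a) and (b), within three pivots we reach a valley, or a regular vertex whose first line has the type of $h$ and a smaller slope. Hence a valley is reached within $4n$ pivots in total.

*Rounds.* At a valley $(h,g)$ both reduced costs are positive, so the active line $v$ is violated. There are three cases.

1. The line $v$ has the type of $g$. If it is a floor on $h$, it replaces $g$. Otherwise $\sigma_v\ge-\sigma_h>\sigma_g$, there is no candidate, and the algorithm stops.
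2. The line $v$ has the type of $h$, and $\sigma_v\ge\sigma_h$. Only $h$ can be a candidate, and the pivot leads to the valley $(g,v)$.
3. The line $v$ has the type of $h$, and $\sigma_v<\sigma_h$. Then $v$ replaces $g$. Now $g$ heads the list and is a floor on $v$. By (a) and (b), at most two more pivots lead to the valley $(v,g)$.

The rest of the run thus splits into *rounds* of at most three pivots. In each round a *chosen* line $v$ replaces the wall of its own type, and the height of the valley increases. Apart from the walls and $v$, only one line can move, namely a bystander in case 3. A round with a bystander has three properties.

- **(B1)** The departing wall never moves again, by Lemma 4.1. So there are at most $n$ such rounds.
- **(B2)** At the end of the round, the bystander $e$ has a larger slope than the wall of its type. Indeed, $e$ is not a floor on $h$, so $\sigma_e\ge\sigma_h>\sigma_v$ or $\sigma_e\ge-\sigma_h>\sigma_g$, according to its type.
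- **(B3)** The bystander precedes a wall at the start of the round, and both final walls move during the round.

We also use the following domination property.

**(D)** *Let $v$ be chosen at a valley where a line $a$ of the same type is not violated, and let $\sigma_a\le\sigma_v$. If $a$ is chosen in a later round, then $a$ moves in some round strictly between the two.*

Indeed, $\varphi_v>\varphi_a$ at the height of that valley and above it. When $a$ is chosen, $v$ is therefore violated too, so $v$ has departed in an intermediate round. Had $a$ not moved in any intermediate round, we would have $v\succ a$.

*Counting the rounds.* For either type, let $w_0,w_1,\dots$ be its successive walls. Call the round choosing $w_i$ a *rise* if $\sigma_{w_i}\ge\sigma_{w_{i-1}}$. By (D), a line that departs in a rise must be a bystander before it is chosen again. By (B1), there are at most $2n$ rises for both types together.

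We claim that if $\sigma_{w_{i-2}}>\sigma_{w_{i-1}}>\sigma_{w_i}$, then $a=w_i$ has not moved in any earlier round.

Otherwise, let $R$ be the last earlier round in which $a$ moved. It was the departing wall or the bystander of $R$. By (D) or (B2), respectively, the wall of its type at the end of $R$ has slope less than $\sigma_a$. Hence $w_{i-2}$ and $w_{i-1}$ are basic at the end of $R$ and are chosen after $R$.

Let $v$ be either of these two lines. It did not move in $R$: otherwise $a$ and $v$ would be the departing wall and the bystander, in some order, contrary to (B1). So $a\succ v$ at the end of $R$. If $v$ were chosen at its first move after $R$, then $a$ would not be violated at that valley, contrary to (D). Hence each of $w_{i-2}$ and $w_{i-1}$ makes its first move after $R$ as a bystander, while still behind $a$.

By (B3), however, once one round with a bystander has followed $R$, both walls precede $a$ until $a$ is chosen. Every further bystander then already precedes $a$. This contradiction proves the claim.

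Each complete round therefore is a rise, follows a rise within its type, is the first of its type, or chooses a line that has moved in no earlier round. There are at most $2n+2n+2+n$ of them. An incomplete final round has at most two pivots. The number of bases is thus at most

$$1+4n+3(5n+2)+2=19n+9 .$$

This is at most $20(n-1)$ for $n\ge29$. For smaller $n$, Lemma 4.2 gives the bound $\binom n2\le20(n-1)$. **Q.E.D.**

**Theorem 4.1** *Let A2 start from any basis and any list. If $(P)$ is dual nondegenerate and $d\ge2$, it makes fewer than $20\binom{n-1}{d-1}$ pivots. If $(P)$ is primal nondegenerate and $m\ge2$, it makes fewer than $20\binom{n-1}{m-1}$ pivots. In particular, on a nondegenerate problem with $k=\min\{m,d\}\ge2$ it makes fewer than*

$$20\,\frac kn\binom nm$$

*pivots.*

**Proof.** The inequality $V(m,d)\le20\binom{m+d-1}{d-1}$ holds for $m=0$, and for $d=2$ by Lemma 4.3. Lemma 4.2 and Pascal's identity extend it to all $m\ge0$ and $d\ge2$. The second assertion is the dual of the first. **Q.E.D.**

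## 5 Lower bounds for the criss-cross variants

We now describe problems by a finite *system* $S$ of affine functions on $\mathbb R^d$. These *constraints* are required to be nonnegative. Taking them as the variables gives the form $(P)$ with $n=|S|$. A *vertex* is again a nonbasis. It is *strict* if all other constraints are positive at its point.

A *leg* $(N,\rho,D,\gamma)$ consists of a strict vertex $N$, a constraint $\rho\in N$, a number $D>0$, and an objective $\gamma$ whose reduced costs at $N$ are positive except for that of $\rho$. To *execute* the leg from a list of $S$, we add the *guide* constraint $G=D-\rho$ at the head of the list and run A2 from $N$. Afterwards the guide is removed. The execution is *clean* if the following hold.

- **(C1)** All variables preceding an active variable have positive value. The run ends at a vertex of $S$ where all variables have positive value.
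- **(C2)** In Step 3, the passive variable is always the first basic variable in the list.
- **(C3)** The guide always has positive value. Whenever it is nonbasic, it is the passive variable of the next pivot.

Note that after any pivot, the first basic variable in the list is the one that has just entered.

**Lemma 5.1** *Let $N$ and $N'=(N\setminus\{\rho\})\cup\{\beta\}$ be distinct strict vertices. There is a leg from $N$ to $N'$ that is clean for every list and moves no constraint of $S$ except $\rho$ and $\beta$.*

**Proof.** Take $\gamma=\delta\beta+\sum_{\pi\in N\cap N'}\pi$ with $\delta>0$ small, and take $D$ slightly larger than $\rho$ at $N'$. First $\rho$ is the only infeasible variable, and it is exchanged with $G$. Then $\beta$ is the only infeasible variable, and it is exchanged with $G$. All other values stay positive. **Q.E.D.**

We call this an *edge leg*. A *tour* is a cyclic sequence of legs.

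**Lemma 5.2** *For every $d\ge2$ there are constants $p_d$ and $C_d$ with the following property. For every $r\ge2$ there are a system $S$ on $\mathbb R^d$ with $|S|\le C_dr$, a tour of $p_d$ legs starting at a vertex $N_0$, and a list, such that:*

**(T1)** *From this list the tour can be repeated any number of times. Every leg is clean and ends where the next begins. In each repetition every constraint moves, and some leg makes at least $r^{d-1}$ pivots. All this remains true if, between legs, constraints of the current vertex are put at the head of the list.*

**(T2)** *For some $y_1\in N_0$, every constraint outside $N_0$ increases strictly along the ray on which $y_1$ increases and the rest of $N_0$ stays zero.*

**Proof.** We use induction on $d$.

*The case $d=2$.* In coordinates $(u,v)$ let

$$\ell_i=v-2iu+i^2\quad(0\le i\le r+1),\qquad\text{so that}\qquad \ell_j-\ell_i=(j-i)(j+i-2u).$$

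The vertices $\{\ell_i,\ell_{i+1}\}$ are strict. Let $N_0=\{\ell_0,\ell_1\}$. Then (T2) holds with $y_1=\ell_1$.

Start with $\ell_2\succ\dots\succ\ell_{r+1}$, and execute the leg $(N_0,\ell_0,D,\ell_r+\ell_{r+1})$ with $D$ large. At $\{\ell_i,\ell_{i+1}\}$ the two reduced costs are $2i+1-2r$ and $2r+1-2i$. For $i<r$ the only infeasible variable is thus $\ell_i$, and it is exchanged with $G$. At $\{\ell_i,G\}$ with $1\le i\le r$, both reduced costs are positive, and $\ell_j$ is positive for $j<i$ and negative for $j>i$. So $\ell_{i+1}$ is exchanged with $G$.

The leg is clean. It ends at $\{\ell_r,\ell_{r+1}\}$ after $2r$ pivots, with $\ell_{r-1}\succ\dots\succ\ell_0$. The second leg is its mirror image under $i\mapsto r+1-i$, and it restores the order $\ell_2\succ\dots\succ\ell_{r+1}$. Each leg needs only the order of the constraints that are basic at its start, so (T1) holds.

*The induction step.* Let $S$ be given, and write $N_0=\{y_1,\dots,y_d\}$. Use the $y_j$ as coordinates, put $Y=\sum_jy_j$, and add a coordinate $t$. The new system consists of $S$ and three kinds of constraints.

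**Controls.** These are

$$g_1=t,\qquad g_{l+1}=g_l-\mu_l(E_l-\pi_l)\quad(1\le l<q),$$

with $\pi_l\in S$ and $\mu_l,E_l>0$. Up to an additive constant,

$$t+Y=g_l+\theta_l,\qquad\text{where }\ \theta_1=Y,\quad\theta_{l+1}=\theta_l-\mu_l\pi_l. \tag{5.1}$$

The terms $\mu_l(E_l-\pi_l)$ come in blocks of $d+1$, one block for each leg in $r$ repetitions of the old tour. Thus $q=rp_d(d+1)+1$.

Consider the block of a leg $(N,\rho,D,\gamma)$. At its start, $\theta_l$ has positive reduced costs at $N$. This is clear for the first block, and for later blocks it will follow from (C1). Choose $M$ so large that $\gamma+M\rho$ has positive reduced costs at $N$, and that $M$ exceeds the reduced cost of $G$ for $\gamma$ in every basis.

In the first $d$ terms, let $\pi_l$ run through $N$. Choose the $\mu_l$ so that $\theta$ becomes $\epsilon(\gamma+M\rho)$, up to a constant. For small $\epsilon>0$, each $\mu_l$ is positive and less than the reduced cost of $\pi_l$ in $\theta_l$. Let the last term be $\epsilon M(D-\rho)=\epsilon MG$. Then $\theta$ becomes $\epsilon\gamma$.

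In the first term of the block, take $E_l$ so small that all basic constraints of $S$, and the guide of the preceding leg, remain positive when $\pi_l$ is raised to $E_l$ from $N$. Let $X\subset\mathbb R^d$ be the finite set consisting of the points so obtained and of all basic solutions, feasible or not, of the old legs.

Call terms $2,\dots,d$ of each block *long* and the other two *short*. Take $E_l$ in each long term so large that, on $X$, this term exceeds the sum of the absolute values of all short terms. Then, for $i<l$,

$$g_i-g_l>0\ \text{ on }X\quad\text{whenever one of the terms }i,\dots,l-1\text{ is long.} \tag{5.2}$$

**Caps.** Let $H$ exceed all $E_l$. By (T2), there is $\lambda$ such that the direction $e=(\lambda(d-1)-1,1,\dots,1)$ strictly increases every constraint of $S$. Put

$$\kappa_1=R-y_1+\lambda(y_2+\dots+y_d),\qquad \kappa_j=\kappa_1+H-y_j\quad(2\le j\le d),$$

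and let $W_i=\{\kappa_1,\dots,\kappa_i,y_{i+1},\dots,y_d\}$. Thus $W_0=N_0$. For $i\ge1$, the point of $W_i$ has $y_1=R+\lambda(i-1)H$ and $y_2=\dots=y_i=H$.

By (T2) we can take $R$ so large that the caps are positive on $X$, every $W_i$ is a strict vertex of $S$ together with the caps, and every constraint of $S$ is at least $H$ at $W_d$. In particular,

$$g_1<g_2<\dots<g_q\quad\text{over the point of }W_d. \tag{5.3}$$

**Roof.** Let $f=C+KY-t$. Take $K>0$ so large that all controls increase in direction $e$ when $f$ is held fixed. Each $f+g_l$ is independent of $t$. Take $C$ so large that these functions are positive on $X$ and at the points of all $W_i$, and let $D^*$ exceed all their values there.

The new starting vertex is $W_d\cup\{f\}$. The direction $e$ increases $\kappa_1$ and fixes the other caps, so (T2) holds with $\kappa_1$. The new initial list induces the old one on $S$ and has $g_q\succ\dots\succ g_1$. The new tour has seven parts.

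1. Execute $(W_d\cup\{f\},f,D^*,t+L\sum_j\kappa_j)$, where $L$ is large enough to keep the reduced costs of the caps positive. The first pivot makes the guide nonbasic and all controls negative. By (5.3), the controls $g_q,g_{q-1},\dots,g_1$ then become nonbasic in turn, each replacing the first nonbasic variable in the list. The leg is clean and ends at $W_d\cup\{g_1\}$.
2. Return to $W_d\cup\{f\}$ by an edge leg. Now $g_1\succ\dots\succ g_q$.
3. Go to $N_0\cup\{f\}$ by $d$ edge legs through the vertices $W_i\cup\{f\}$.
4. Execute the old tour on the roof, replacing each leg $(N,\rho,D,\gamma)$ by $(N\cup\{f\},\rho,D,\gamma+f)$. The roof has reduced cost $1$ and coefficient $0$ in the rows of $S$. Controls and caps stay positive, and by (C2) they are never passive. So these legs are clean and make the old pivots. Afterwards all of $S$ precedes all controls.
5. Execute $(N_0\cup\{f\},f,D^*,t+Y)$. We show below that this leg is clean, performs $r$ repetitions of the old tour, and ends at $N_0\cup\{g_q\}$. The controls $g_1,\dots,g_{q-1}$ make their last moves in this order.
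6. Return to $N_0\cup\{f\}$ by an edge leg. Now $g_q\succ\dots\succ g_1$ again.
7. Reverse part 3.

Outside the executions of old legs, the list induced on $S$ changes only by putting constraints of the current vertex of the old tour at its head. This is allowed by (T1).

It remains to verify part 5. Its first two pivots lead, through its guide, to $N_0\cup\{g_1\}$. From then on some control is nonbasic and the current point lies over $X$, as the description below shows. Hence the caps, the roof and the guide $D^*-f$ stay positive. The controls not yet used in this leg stay behind all of $S$ and all used controls, in the order of their indices.

*Passing through a block.* Suppose that we are at $N\cup\{g_l\}$, where term $l$ belongs to the block of a leg starting at $N$. Suppose also that all variables except the unused controls have positive value. Then

$$g_{l+1}=-\mu_lE_l+g_l+\mu_l\pi_l$$

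is active, and the candidates are $g_l$ and $\pi_l$. If $g_l\succ\pi_l$, one pivot leads to $N\cup\{g_{l+1}\}$. This is always the case after the first term of a block, since $\pi_l$ has then not moved since $g_l$ became nonbasic.

If $\pi_l\succ g_l$, then term $l$ is the first of its block, and $\pi_l$ enters with the small value $E_l$. The basic constraints of $S$ and the earlier controls stay positive, by the choice of $E_l$ and by (5.2). Let $s>\mu_l$ be the former reduced cost of $\pi_l$. Now $g_l$ has reduced cost $1-s/\mu_l<0$, and all other reduced costs are positive. So $g_l$ is active, and the first basic variable, $\pi_l$, is passive. We again reach $N\cup\{g_{l+1}\}$. The only effect on the list of $S$ is to put $\pi_l\in N$ at its head.

*Executing the old leg.* After the last term $l$ of the block, the objective is $g_{l+1}+\epsilon\gamma$ by (5.1), and $g_l=g_{l+1}+\epsilon MG$ heads the list. On the hyperplane $g_{l+1}=0$ this is the start of the old leg, with $g_l$ as its guide. We check that no other variable interferes.

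- In Step 1, the controls before $g_l$ are positive by (5.2), and the unused controls are behind all of $S$. The reduced cost of $g_{l+1}$ is $1$ when $G$ is basic. It is $1-s_G/M>0$ when $G$ is nonbasic with reduced cost $s_G$ in the old leg.
- In Step 2, if $G$ is basic, then $g_{l+1}$ has coefficient $0$ in the active row. If $G$ is nonbasic, then by (C3) it is a candidate and has just become nonbasic, so it precedes $g_{l+1}$.
- In Step 3, by (C2), the passive variable of the old leg is the one that has just entered. It is the first basic variable in the whole list.

Thus the old leg is reproduced pivot by pivot. At its end all variables except the unused controls have positive value, and the next block begins. After the last block no unused control remains. This proves the claims about part 5, including (C1)–(C3).

Part 5 makes at least $r\cdot r^{d-1}$ pivots, and every constraint moves during the new tour. The tour has $p_{d+1}=p_d+2d+4$ legs, and we have added $q+d+1$ constraints, which is $O(r)$ for fixed $d$. **Q.E.D.**

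**Theorem 5.1** *Fix $k\ge2$. Over nondegenerate problems with $n$ variables and $\min\{m,d\}=k$, and over all starting bases and lists, the maximum number of pivots of A2 is $\Theta(n^{k-1})$.*

**Proof.** The upper bound is Theorem 4.1. For the lower bound, apply Lemma 5.2 with $d=k$ and $r=\lfloor(n-1)/C_k\rfloor$. Its longest leg is a run of A2 with at least $r^{k-1}$ pivots and at most $n$ variables. Add positive constant constraints to obtain exactly $n$ variables.

By (C1), a sufficiently small perturbation of $b$ and $c$ changes no selection in Step 1. It does not affect Steps 2 and 3. A generic such perturbation makes the problem nondegenerate. Dualizing gives examples with $m=k$. **Q.E.D.**

The other two rules do not obey the bound of Theorem 4.1. For A1 the order $n^k$ is due to Fukuda and Kaluzny [5]. The following example covers A3 as well.

**Theorem 5.2** *For fixed $k\ge2$ there are nondegenerate problems with $n$ variables and $d=k$ on which A1, and A3 with ties broken by smallest subscript, make $\Omega(n^k)$ pivots.*

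**Proof.** Put $y_{k+1}=0$. Minimize $y_1+\dots+y_k$ with the constraints

$$x_{j,a}=y_j-ay_{j+1}+\tfrac12a(a+1)\qquad(1\le j\le k,\ 0\le a\le r)$$

and the starting constraints $x_{j,r}+1$, which form the initial nonbasis. Thus $n=k(r+2)$. We call $j$ the *level*. Number the constraints by decreasing level, within a level by decreasing $a$, and put the starting constraints last.

Consider a vertex with one nonbasic constraint $x_{j,a_j}$, or the starting constraint, on each level. There all $y_j\le0$, so $x_{j,a}-x_{j,a-1}=a-y_{j+1}>0$. The reduced costs are $\omega_1=1$ and $\omega_{j+1}=1+a_j\omega_j$, where we read $a_j=r$ for a starting constraint. They are all positive.

Let $j$ be the largest level with a negative constraint, so that $a_l=0$ for $l>j$. If level $j$ is at its starting constraint, A1 replaces that constraint by $x_{j,r}$. Otherwise put $a=a_j$. Then $x_{j,a-1}$ is active, and for $j=k$ it replaces $x_{j,a}$. For $j<k$ we have

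$$x_{j,a-1}=x_{j,a}+x_{j+1,0}-a,$$

and $x_{j+1,0}$ is passive.

At the resulting intermediate vertex, $y_{j+1}=a$ and $x_{j,a'}=\frac12(a'-a)(a'-a+1)$. All values on levels $j,\dots,k$ are positive, except that $x_{j,a}$ has reduced cost $\omega_j-\omega_{j+1}<0$. So $x_{j,a}$ is active. Along its edge $y_{j+1}$ decreases and the later coordinates are fixed, so $x_{j+1,r}$ is passive.

Say that a *sweep* of level $j$ begins when $x_{j,r}$ becomes nonbasic. Each sweep of a level $j<k$ starts $r$ sweeps of level $j+1$. Hence there are at least $r^k$ pivots.

We check that A3 makes the same choices. When a starting constraint is replaced, no infeasible variable has moved yet, and the passive variable is forced. For the other steps, let $p_j$ count the sweeps of level $j$ begun so far. The first sweep of each level ends before any smaller level begins. It follows that $p_1\le\dots\le p_k$, and that $p_l<p_j$ for $l<j$ when level $j$ takes a step. At that time the constraints of smaller levels have moved at most $2p_j-2$ times, and each starting constraint has moved at most once.

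When they are selected, the variables $x_{j,a-1}$, $x_{j+1,0}$, $x_{j,a}$ and $x_{j+1,r}$ have moved

$$2p_j-2,\qquad 2p_{j+1}-1,\qquad 2p_j-1,\qquad 2p_{j+1}$$

times, respectively. Each count is maximal among the respective candidates, so A3 agrees with A1.

Zero values occur in this run only at intermediate vertices, on levels smaller than $j$. These variables are behind the active one under both rules. A small generic perturbation of $b$ and $c$ therefore preserves the run and gives nondegeneracy. **Q.E.D.**

Finally, the nondegeneracy assumption in Theorem 4.1 cannot be dropped.

**Theorem 5.3** *For every $r\ge2$ there is a problem with $d=2$, $c=0$ and $n=4r+3$ on which A2 can make at least $r^2$ pivots.*

**Proof.** Let $M=10r+10$, $\eta=1/(2M)$ and $e_j=(-1)^j$. Choose $0<\alpha_1<\dots<\alpha_r<\frac14$ and $2>\beta_{-1}>\dots>\beta_r>1$. The constraints are

$$a_i=M-v+\alpha_iu\quad(1\le i\le r),\qquad w_j=\beta_j-e_ju\quad(-1\le j\le r),$$

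$$g_j=v+e_ju-10j\quad(1\le j\le r),\qquad h_j=v+(1-\eta)e_ju-10j-1\quad(0\le j\le r).$$

Start at $\{h_0,w_{-1}\}$ with the list $a_r,\dots,a_1,w_0,h_0,w_{-1},g_1,w_1,h_1,g_2,w_2,h_2,\dots$. Stage $j$ begins at $\{h_{j-1},w_{j-2}\}$, with the $a_i$ listed by increasing $e_j\alpha_i$. Its first pivots are

$$\{h_{j-1},w_{j-2}\}\to\{w_{j-2},g_j\}\to\{g_j,w_j\}\to\{g_j,h_j\}.$$

Indeed, at the first three vertices $|u|<2$, and all $a_i$ and all $g_l,w_l,h_l$ with $l<j$ are satisfied. So $g_j,w_j,h_j$ are active in turn. The first two passive variables are the only candidates. The third, $w_j$, is the first nonbasic variable in the list.

At $\{g_j,h_j\}$ we have $e_ju=-2M$. Along $h_j$,

$$a_i=M-10j-1+(1-\eta+e_j\alpha_i)\,e_ju .$$

So all $a_i$ are negative at this vertex. As $e_ju$ grows, they reach zero in the order of increasing $e_j\alpha_i$, at points with $e_ju<-2$. The only other constraints that precede some $a_i$ are $h_{j-1},w_{j-2},g_j,w_j,h_j$, and these are satisfied on this part of $h_j$. At the first pivot $h_j$ is not a candidate, and at the later pivots its partner is a candidate and precedes it. Hence the algorithm stays on $h_j$ and visits all $r$ constraints $a_i$, reversing their order in the list.

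The first violated constraint is now $w_{j-1}$, since the only further constraint that can precede it is $g_{j-1}$, which is satisfied. One more pivot leads to $\{h_j,w_{j-1}\}$, where stage $j+1$ begins. There are $r$ stages, each with more than $r$ pivots. **Q.E.D.**

## 6 Conclusions

Finiteness proofs treat the three criss-cross rules alike, but their worst cases differ. On nondegenerate problems with fixed $k\ge2$, Algorithm A2 needs $\Theta(n^{k-1})$ pivots in the worst case, whereas A1 and A3 can need $\Omega(n^k)$. Theorem 4.1 improves on the number of bases only when $k<n/20$, and it gives no polynomial bound when $k$ grows with $n$.

Two questions remain open. We do not know whether Theorem 4.1 survives when the tie between two variables exchanged in the same pivot is broken arbitrarily; our convention is used in Case 2 of Lemma 4.1. We also do not know whether A2 can make $\Omega(n^k)$ pivots on degenerate problems for $k\ge3$.
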